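# From Curvature to Complexity: Sharp Thresholds for Inference in High-Order Binary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Coverage and facility location functions define probabilistic models whose factors can involve any number of variables. We study when inference in these models is tractable, in terms of the local curvature $\beta=\max_i[F(\{i\})-F(i\mid V-i)]$. If $\beta\le e=2.718\ldots$, we give a fully polynomial randomized approximation scheme (FPRAS) for both the log-submodular and the log-supermodular model, with no restriction on factor sizes, degrees or unary terms. This follows from a dichotomy for binary models whose energy is a weighted sum of conjunctions of at most $k$ literals, with non-unary weight at most $\beta$ per variable. An FPRAS exists for $\beta\le(1-1/k)^{-k}$, and above this value even an exponential approximation factor is NP-hard to achieve. Log-supermodular coverage models become #BIS-hard at the same point. For log-submodular coverage models whose pairwise overlaps are below an absolute constant, the threshold is instead exactly $4$ (unless NP = RP), although decay of influence already fails above $e$.

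## 1 Introduction

A submodular function $F$ on a ground set $V$ defines a log-submodular distribution $P(A)\propto\exp(F(A))$ and a log-supermodular distribution $P(A)\propto\exp(-F(A))$. Djolonga and Krause [1] began the general study of inference in these models, motivated by their ability to express interactions of high order. Their method, L-FIELD, bounds the log-partition function with an error guarantee that depends on the curvature of $F$ and typically grows linearly in $|V|$.

How far from modular can a high-order model be before accurate inference becomes hard? Does the answer deteriorate as the factors grow? We answer these questions for a class of models that contains coverage and facility location. The critical interaction strength for factors of order $k$ is
$$\beta_k=(1-1/k)^{-k},\qquad \beta_2=4,\quad \beta_3=\tfrac{27}{8},\quad\ldots,\quad\beta_\infty=e .$$
Passing from pairwise factors to factors of unbounded order therefore lowers the threshold only from $4$ to $e$.

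**Previous work.** Gibbs sampling for submodular models was analyzed in [2, 3]. The guarantees there either depend exponentially on a global distance from modularity, or are conditions of Dobrushin type [4]. For factors of order $k$ and worst-case unary terms, the latter require strength $O(1/k)$. High-temperature conditions that are independent of the order go back to work on lattice gases [5], without sharp constants.

Sharp computational thresholds are known for antiferromagnetic pairwise models of bounded degree [6, 7]. The closest high-order result is that of Chen, Liu and Yin [8]. They determine the uniqueness regime of the bipartite hard-core model with a degree bound on one side, and sample within it. In our terms this is a log-supermodular coverage model with equal weights and equal unary terms. For arbitrary log-supermodular models, Liu and Yin [9] obtain running time $\exp(\tilde O(n^{1/3}))$. An FPRAS for that class would give one for #BIS, the problem of counting independent sets in bipartite graphs [10].

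Our proofs draw on several earlier ideas. Removing the factors at a variable one at a time comes from [6, 11]. The constant $e$ arises from the same scalar maximization in the recursion of Michelen and Perkins for repulsive gases [12]. Our influence bound is a form of coupling independence [13], and we turn it into a spectral gap by a localization scheme [14] built from Edwards–Sokal bonds [15]. Section 6 uses the Bochner method [16]. Spectral arguments that pass a uniqueness threshold appear in [17], and mean-field gadgets in hardness proofs appear in [18, 19].

**Our contributions.**

- For every order $2\le k\le\infty$ and strength $\beta\le\beta_k$, we give an FPRAS that needs only a value oracle. For fixed $\beta<\beta_k$, the Gibbs sampler has relaxation time $O(n)$.
- For explicitly given models with $\beta<\beta_k$, we compute deterministic probability intervals of any prescribed width.
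- We prove that $\beta_k$ is optimal for every $k$. Above it, inference is NP-hard for mixed signs and #BIS-hard for log-supermodular coverage models.
- For log-submodular coverage models with small pairwise overlaps, we show that the threshold is $4$ at every order.

## 2 Coverage functions and local curvature

Let $V=\{1,\dots,n\}$ and $F(i\mid A)=F(A+i)-F(A)$. A *coverage function* has the form
$$F(A)=\sum_{S\subseteq V}w_S\,[A\cap S\ne\emptyset],\qquad w_S\ge0 .$$

**Definition 1.** The *local curvature* and the *overlap* of a normalized submodular function are
$$\beta(F)=\max_i\big[F(\{i\})-F(i\mid V-i)\big],\qquad \eta(F)=\max_{i\neq j}\big[F(\{i\})-F(i\mid\{j\})\big].$$

Neither changes when a modular function is added to $F$. If $G$ is the polymatroid part of $F$ used in [1], then $\beta(F)=\max_iG(\{i\})$, whereas the error bounds of [1] scale with $G(V)$. For a coverage function,
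$$\beta(F)=\max_i\sum_{S\ni i,\ |S|\ge2}w_S,\qquad \eta(F)=\max_{i\ne j}\sum_{S\ni i,j}w_S .$$

Facility location, $F(A)=\sum_u\max_{j\in A}C_{u,j}$ with $C\ge0$, is a coverage function, because
$$\max_{j\in A}C_{u,j}=\int_0^\infty\big[A\cap\{j:C_{u,j}>t\}\neq\emptyset\big]\,dt .$$

## 3 Probabilistic inference in pattern models

We identify sets with vectors $x\in\{0,1\}^V$. A *pattern* $C$ is a subcube, that is, a conjunction of literals. We write $V(C)$ for the set of variables that it fixes.

**Definition 2.** For $2\le k\le\infty$, the class $\mathcal M(k,\beta)$ consists of the distributions $\mu(x)=e^{H(x)}/\mathcal Z$ with
$$H(x)=\text{const}+\sum_ih_ix_i+\sum_Cc_C\mathbf 1_C(x),$$
where $2\le|V(C)|\le k$ and $\sum_{C:\,i\in V(C)}|c_C|\le\beta$ for every $i$. The unary terms $h_i$ are arbitrary reals.

The class is closed under moving coefficients $c_C$ toward zero. It is also closed under conditioning on a subcube, since a pattern reduced to one literal joins the unary terms.

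**Examples.** If $F$ is a coverage function and $m$ is modular, then both $\exp(m+F)$ and $\exp(m-F)$ define members of $\mathcal M(\infty,\beta(F))$. The class also contains differences of coverage functions, weighted clauses of any width, and the potentials that reward a group of pixels for taking one label.

**The inference problem.** An FPRAS approximates $\mathcal Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $n$ and $1/\varepsilon$. By closure under conditioning, it also approximates marginals and conditionals. Our randomized algorithms only evaluate $H$ and do not need its representation.

Let $\mathsf C(\mu)$ be the least constant such that, for all $f$,
$$\operatorname{Var}_\mu f\le \mathsf C(\mu)\sum_i\mathbb E_\mu\operatorname{Var}_\mu(f\mid x_{-i}).$$
The random-scan Gibbs sampler has relaxation time $n\,\mathsf C(\mu)$.

**Lemma 1.** *Fix $\beta$.*

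*(a) If a subclass of $\mathcal M(\infty,\beta)$ is closed under conditioning on subcubes and has $\mathsf C(\mu)\le\operatorname{poly}(n)$, then it has an FPRAS.*

*(b) If $\nu$ is obtained from $\mu\in\mathcal M(\infty,\beta)$ by multiplying every $c_C$ by $1-1/n$, then $\mathsf C(\mu)\le e^{\beta}\,\mathsf C(\nu)$.*

All proofs are in the appendix.

## 4 Inference up to the threshold

Throughout this section, $\rho=\beta/\beta_k$.

### 4.1 Bounding influences

A large pattern contains many variables, but it transmits influence only when it is satisfied. Suppose that its literals hold with successive conditional probabilities $q_1,\dots,q_r$. It is then satisfied with probability $\prod_l q_l$, and the cost of conditioning on it is proportional to $\sum_l(1-q_l)$. For $r\le k-1$, the product of these quantities satisfies
$$\Big(\prod_{l=1}^rq_l\Big)\sum_{l=1}^r(1-q_l)\le\max_{0\le s\le r}s\Big(1-\frac sr\Big)^r=\Big(\frac r{r+1}\Big)^{r+1}\le\frac1{\beta_k}.\tag{1}$$
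This requires no independence between the literals. Let $\operatorname{Lip}(g)$ be the largest change in $g$ caused by flipping one variable.

**Lemma 2.** *If $\mu\in\mathcal M(k,\beta)$ and $\rho<1$, then for every $g$ and $i$,*
$$\big|\mathbb E[g\mid x_i=1]-\mathbb E[g\mid x_i=0]\big|\le\frac{\operatorname{Lip}(g)}{1-\rho}.$$

This limits the variance that a family of blocks can explain, however large the blocks are.

**Lemma 3.** *Let $\mu$ be as in Lemma 2, and let $b_S\ge0$ satisfy $\sum_{S\ni i}b_S\le b$ for every $i$. Then for every $f$,*
$$\sum_Sb_S\operatorname{Var}\big(\mathbb E[f\mid x_S]\big)\le\frac b{1-\rho}\operatorname{Var}f .$$

### 4.2 The Gibbs sampler

We reveal random subcubes containing a hidden sample, at rates chosen so that the posterior interactions fade linearly to zero. Lemma 3 bounds the variance lost along the way.

**Theorem 1.** *Let $2\le k\le\infty$ and $\mu\in\mathcal M(k,\beta)$. If $\beta<\beta_k$, then*
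$$\mathsf C(\mu)\le(1-\beta/\beta_k)^{-\beta_k}.$$
*If $\beta=\beta_k$, then $\mathsf C(\mu)=O(n^{\beta_k})$. Consequently $\mathcal M(k,\beta_k)$ has an FPRAS.*

*In particular, there is an FPRAS for $\sum_A\exp(m(A)\pm F(A))$ whenever $m$ is modular and $F$ is a coverage function with $\beta(F)\le e$.*

### 4.3 Probability intervals

The bounds of [1] on marginals hold with certainty. Below the threshold, bounds of this kind can be made arbitrarily tight.

**Theorem 2.** *Let $\mu\in\mathcal M(k,\beta)$ be given by its list of patterns, with $k\le n$ and each variable in at most $D$ patterns. Suppose that $\delta>0$ and $e^\delta\rho<1$. For every $d$, a deterministic algorithm computes an interval of radius $\beta(e^\delta\rho)^d$ containing the log-odds of a given variable. It uses $(k(D+\beta/\delta))^d\operatorname{poly}(n,D,d,1/\delta)$ real operations.*

For fixed $\rho<1$, any fixed width takes polynomial time. If $k$ and $D$ are also bounded, so does any inverse-polynomial width.

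## 5 Hardness above the threshold

Equality holds in (1) when $r=k-1$ and every $q_l=1-1/k$. A dense attractive model realizes this case, and it has two phases as soon as $\beta>\beta_k$. We use the phases as the spins of an arbitrary pairwise model.

**Theorem 3.** *Fix $2\le k\le\infty$ and $\beta>\beta_k$.*

*(a) For some $c>0$, it is NP-hard to approximate $\log\mathcal Z$ within $cn$ on $\mathcal M(k,\beta)$.*

*(b) Approximating $\mathcal Z$ is #BIS-hard for the log-supermodular coverage models in $\mathcal M(k,\beta)$.*

Unless NP = RP, the additive error in $\log\mathcal Z$ achievable on $\mathcal M(k,\beta)$ thus jumps from inverse-polynomial to linear at $\beta_k$.

Local curvature alone does not suffice for general submodular functions. This is already visible for the decomposable functions $\sum_j\phi_j(|A\cap G_j|)$, with $\phi_j$ concave, that are considered in [1].

**Theorem 4.** *For every fixed $\beta>0$, approximating $\sum_Ae^{-F(A)}$ is #BIS-hard for decomposable $F$ with $\beta(F)\le\beta$.*

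## 6 Log-submodular models beyond decay of influence

Is $e$ also the limit for log-submodular coverage models? It is the limit of Lemma 2. Take a rooted hypertree in which each internal variable has $d$ child sets. Each set has weight $w=\beta/(d+1)$ and contains $k-1$ new variables. Choose the unary terms so that every variable has marginal $1/k$ in its own subtree. The subtree log-odds satisfy
$$\ell=h-\sum_S\log\Big(1-(1-e^{-w})\prod_{j}\frac1{1+e^{\ell_j}}\Big),$$
where $j$ ranges over the children in $S$. As $d\to\infty$, the sum of the derivatives with respect to the children tends to $-\beta/\beta_k$. For $\beta>e$ and large $k$ and $d$, the total influence of the root on a level therefore grows exponentially with depth, even though the overlap $w$ is tiny.

These influences alternate in sign. A quadratic-form argument can use the signs, and it reaches a larger threshold.

**Theorem 5.** *There is an absolute constant $\eta_0>0$ with the following property. Consider the models $\mu(A)\propto\exp(m(A)+F(A))$, where $m$ is modular and $F$ is a coverage function with $\beta(F)\le\beta$ and $\eta(F)\le\eta_0$.*

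*(a) If $\beta<4$, then $\mathsf C(\mu)\le(1-\beta/4)^{-1}$. If $\beta\le4$, there is an FPRAS.*

*(b) If $\beta>4$, there is no FPRAS unless NP = RP.*

Part (b) is a direct consequence of [7]. The new statement is (a): with small overlaps, sets of arbitrary size have the same threshold as pairs.

## 7 Conclusion

Pattern models of order $k$ have a computational threshold at $(1-1/k)^{-k}$, and the critical point itself is tractable. Coverage and facility location models of either sign therefore admit arbitrarily accurate inference up to local curvature $e$. Log-submodular coverage models with small overlaps remain tractable up to $4$.

We have not settled log-submodular coverage with large overlaps and $e<\beta\le4$. The constant $\eta_0$ in our proof is small, and we have not optimized it.

## References

[1] J. Djolonga and A. Krause. From MAP to marginals: Variational inference in Bayesian submodular models. *NIPS*, 2014.

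[2] A. Gotovos, S. H. Hassani and A. Krause. Sampling from probabilistic submodular models. *NIPS*, 2015.

[3] P. Rebeschini and A. Karbasi. Fast mixing for discrete point processes. *COLT*, 2015.

[4] R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.*, 1968.

[5] G. Gallavotti and S. Miracle-Solé. Correlation functions of a lattice system. *Comm. Math. Phys.*, 1968.

[6] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[7] A. Sly and N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.

[8] X. Chen, J. Liu and Y. Yin. Uniqueness and rapid mixing in the bipartite hardcore model. *FOCS*, 2023.

[9] J. Liu and Y. Yin. Approximating #BIS in $\exp(\tilde O(n^{1/3}))$ time. arXiv:2611.06657, 2026.

[10] M. Dyer, L. A. Goldberg, C. Greenhill and M. Jerrum. The relative complexity of approximate counting problems. *Algorithmica*, 2004.

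[11] J. Liu and P. Lu. FPTAS for counting monotone CNF. *SODA*, 2015.

[12] M. Michelen and W. Perkins. Analyticity for classical gasses via recursion. *Comm. Math. Phys.*, 2023.

[13] X. Chen and X. Zhang. A near-linear time sampler for the Ising model with external field. *SODA*, 2023.

[14] Y. Chen and R. Eldan. Localization schemes: A framework for proving mixing bounds for Markov chains. *FOCS*, 2022.

[15] R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 1988.

[16] A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 2006.

[17] X. Chen, Z. Chen, Z. Chen, Y. Yin and X. Zhang. Rapid mixing on random regular graphs beyond uniqueness. *FOCS*, 2025.

[18] L. A. Goldberg and M. Jerrum. Approximating the partition function of the ferromagnetic Potts model. *J. ACM*, 2012.

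[19] A. Galanis, A. Kalavasis and A. V. Kandiros. On sampling from Ising models with spectral constraints. *RANDOM*, 2024.

[20] M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 1986.

[21] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

# Appendix

## A From spectral gaps to inference

*Proof of Lemma 1.* (a) As $x_{-i}$ varies, the gain $H(1,x_{-i})-H(0,x_{-i})$ stays in an interval of length $\beta$. Define $x^0$ by setting $x^0_i=1$ exactly when this gain is positive at $x_{-i}=0$. Flipping a coordinate away from its value in $x^0$ increases $H$ by at most $\beta$, whatever the other coordinates are. Hence $\mu(x^0)\ge(2e^\beta)^{-n}$.

The Gibbs sampler is reversible and has nonnegative spectrum. Started at $x^0$, it is therefore within total variation distance $\varepsilon$ of $\mu$ after $O(n\,\mathsf C(\mu)(n+\log(1/\varepsilon)))$ steps.

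Now apply self-reduction [20]. Fix the variables one at a time to their empirically more likely values, and estimate each conditional probability to relative error $O(\varepsilon/n)$. The product estimates $\mu(x)$ at the resulting $x$, and $\mathcal Z=e^{H(x)}/\mu(x)$.

(b) Since $\sum_C|c_C|\le\beta n$, the maximum and minimum of $\mu/\nu$ have ratio at most $e^\beta$. We have $\operatorname{Var}f=\min_a\mathbb E(f-a)^2$ and $\mathbb E\operatorname{Var}(f\mid x_{-i})=\min_g\mathbb E(f-g(x_{-i}))^2$. Comparing these expressions under the two measures proves the claim. ∎

## B Proofs for inference up to the threshold

*Proof of Lemma 2.* Put $W=1/(1-\rho)$ and assume $\operatorname{Lip}(g)\le1$. We use induction on $n$ over the whole class $\mathcal M(k,\beta)$. The case $n=1$ is immediate.

For $s\in[0,1]$, let $\mu_s$ be the model on $V-i$ with energy $(1-s)H(0,\cdot)+sH(1,\cdot)$. A pattern $C$ involving $i$ becomes the pattern $C'$ obtained by deleting its literal at $i$, with coefficient $sc_C$ or $(1-s)c_C$. Thus $\mu_s\in\mathcal M(k,\beta)$. With $g_0=g(0,\cdot)$,
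$$\Big|\frac d{ds}\mathbb E_{\mu_s}g_0\Big|\le\sum_{C:\,i\in V(C)}|c_C|\,\big|\operatorname{Cov}_{\mu_s}(\mathbf 1_{C'},g_0)\big| .$$

Fix one $C'$, with $r\le k-1$ literals. Let $C_l$ be the event that the first $l$ of them hold, and let $q_l=\mu_s(C_l\mid C_{l-1})$. Under $\mu_s$,
$$\mathbb E[g_0\mid C_l]-\mathbb E[g_0\mid C_{l-1}]=(1-q_l)\big(\mathbb E[g_0\mid C_l]-\mathbb E[g_0\mid C_{l-1}\setminus C_l]\big).$$
The last difference compares the two values of one variable in the model $\mu_s(\cdot\mid C_{l-1})$. By induction its absolute value is at most $W$. Summing over $l$ and using (1),
$$|\operatorname{Cov}_{\mu_s}(\mathbf 1_{C'},g_0)|=\mu_s(C')\,\big|\mathbb E[g_0\mid C']-\mathbb Eg_0\big|\le W\Big(\prod_lq_l\Big)\sum_l(1-q_l)\le\frac W{\beta_k}.$$
Integrating over $s$ gives $|\mathbb E_{\mu_1}g_0-\mathbb E_{\mu_0}g_0|\le\rho W$. Replacing $g_0$ by $g(1,\cdot)$ under $\mu_1$ costs at most $1$, and $1+\rho W=W$. ∎

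*Proof of Lemma 3.* The operator $Tf=\sum_Sb_S\,\mathbb E[f\mid x_S]$ is self-adjoint and positive semidefinite on the mean-zero functions in $L^2(\mu)$. For such $f$, the left-hand side of the lemma equals $\langle f,Tf\rangle$.

Flipping $x_i$ leaves $\mathbb E[f\mid x_S]$ unchanged if $i\notin S$. If $i\in S$, it changes it by at most $\operatorname{Lip}(f)/(1-\rho)$, by Lemma 2 applied to $\mu(\cdot\mid x_{S-i})$. Hence
$$\operatorname{Lip}(Tf)\le\frac b{1-\rho}\operatorname{Lip}(f).$$
A nonzero mean-zero eigenfunction has positive Lipschitz constant, so its eigenvalue is at most $b/(1-\rho)$. ∎

*Proof of Theorem 1.* First assume $\rho<1$. To each pattern $C$ associate a family $\mathcal B_C$ of disjoint subcubes, all determined by $x_{V(C)}$:

- If $c_C>0$, let $\mathcal B_C=\{C\}$.
- If $c_C<0$, partition the complement of $C$ according to the first violated literal.

Up to an additive constant, the non-unary part of $H$ is then
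$$I(x)=\sum_C|c_C|\sum_{B\in\mathcal B_C}\mathbf 1_B(x).$$

Draw $X\sim\mu$. Given $X$, run an independent Poisson clock of rate $|c_C|\mathbf 1_B(X)$ for each pair $(C,B)$. The posterior of $X$ given the clocks up to time $t\in[0,1]$ is
$$\mu_t(x)\propto\mu(x)\,e^{-tI(x)}\prod_{(C,B)\text{ rung by time }t}\mathbf 1_B(x).$$
On its free variables, $\mu_t$ belongs to $\mathcal M(k,(1-t)\beta)$. In particular, $\mu_1$ is a product measure.

The martingale $\mathbb E_{\mu_t}f$ is differentiable between rings. In the filtration of the clocks, the pair $(C,B)$ rings at rate $|c_C|\mu_t(B)$, and the martingale then jumps to $\mathbb E_{\mu_t}[f\mid B]$. Let $v(t)=\mathbb E\operatorname{Var}_{\mu_t}f$. Since $v(0)-v(t)$ is the expected quadratic variation of the martingale,
$$-v'(t)=\mathbb E\sum_C|c_C|\sum_{B\in\mathcal B_C}\mu_t(B)\big(\mathbb E_{\mu_t}[f\mid B]-\mathbb E_{\mu_t}f\big)^2 .$$
By disjointness and Jensen's inequality, the inner sum is at most $\operatorname{Var}_{\mu_t}(\mathbb E_{\mu_t}[f\mid x_{V(C)}])$. Lemma 3 for $\mu_t$, with $b=\beta$, gives
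$$-v'(t)\le\frac{\beta}{1-(1-t)\rho}\,v(t).$$
The coefficient integrates over $[0,1]$ to $-\beta_k\log(1-\rho)$. Therefore $\operatorname{Var}_\mu f\le(1-\rho)^{-\beta_k}v(1)$.

The Efron–Stein inequality for $\mu_1$, followed by the law of total variance, gives
$$v(1)\le\sum_i\mathbb E\operatorname{Var}\big(f(X)\mid X_{-i},\text{clocks}\big)\le\sum_i\mathbb E\operatorname{Var}\big(f(X)\mid X_{-i}\big).$$
This proves the first claim. The bound at $\beta=\beta_k$ follows from Lemma 1(b), and the FPRAS from Lemma 1(a). ∎

*Proof of Theorem 2.* Split each pattern at $i$ into equal pieces with coefficients of absolute value at most $\delta$. There are at most $D+\beta/\delta$ pieces. Pass from $H(0,\cdot)$ to $H(1,\cdot)$ by adding or removing one piece at a time. All intermediate models lie in $\mathcal M(k,\beta)$. Telescoping their partition functions expresses the log-odds of $x_i$ as
$$\ell=h_i+\sum_{\text{pieces}}\log\Big(1+(e^{c}-1)\prod_lq_l\Big).$$
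Here $c$ is the signed change in the coefficient. The $q_l$ are the successive conditional probabilities of the remaining literals in the model before that change. Each $q_l$ equals $1/(1+e^{\mp\ell_l})$, where $\ell_l$ is a log-odds in a model of the same class with fewer variables.

At any real values of the arguments $\ell_l$, inequality (1) bounds the sum of the absolute partial derivatives of this expression by
$$\sum_{\text{pieces}}(e^{|c|}-1)\Big(\prod_lq_l\Big)\sum_l(1-q_l)\le e^\delta\rho .$$
Run the recursion to depth $d$. At the last level, replace each log-odds by its unary term, which is within $\beta$ of it. The error at the root is at most $\beta(e^\delta\rho)^d$, and each call makes at most $k(D+\beta/\delta)$ further calls. ∎

## C Proofs of hardness

**A two-phase gadget.** We may assume that $k$ is finite, because $\beta_k\downarrow e$. Fix a rational $\beta'\in(\beta_k,\beta)$. On $N$ variables with density $p=\frac1N\sum_ix_i$, take
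$$g(x)=h\sum_ix_i+\frac{\beta'}{\binom{N-1}{k-1}}\sum_{|S|=k}\prod_{i\in S}x_i=N\Big(hp+\frac{\beta'}kp^k\Big)+O(1).$$
This model lies in $\mathcal M(k,\beta')$. The configurations of density $p$ have total weight $\exp(N\varphi(p)+O(\log N))$, where $\varphi(p)=\mathbb H[p]+hp+\beta'p^k/k$ and $\mathbb H$ is the binary entropy.

We have $\varphi''(p)>0$ exactly when $\beta'(k-1)p^{k-1}(1-p)>1$. The left side is unimodal with maximum $\beta'/\beta_k>1$. So $\varphi'$ decreases from $+\infty$, then increases, then decreases to $-\infty$. For some $h=h_*$, the function $\varphi$ therefore has exactly two global maximizers $p_0<p_1$, and $\varphi''<0$ at both.

Put $s=(p-p_0)/(p_1-p_0)$ and $\sigma=[s>1/2]$. For $h=h_*+O(\log N/N)$, the two values of $\sigma$ have probabilities within a factor $N^{O(1)}$ of each other, and
$$\Pr\big(|s-\sigma|\ge u\mid\sigma\big)\le N^{O(1)}e^{-\Omega(Nu^2)}.\tag{2}$$
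In this range of $h$, the derivative of the log-odds of $\sigma$ with respect to $h$ is $N(p_1-p_0+o(1))$. These odds and the gadget's partition function $\mathcal Z_g$ can be computed by summing over the $N+1$ densities. Bisection thus finds, in time $\operatorname{poly}(N)$, a rational $h$ in the range with $|\Pr(\sigma=1)-1/2|\le1/N$.

For $1\le\Lambda=O(N^{1/3})$, splitting (2) at $u=N^{-1/3}$ gives
$$\mathbb E\big[e^{\pm\Lambda|s-\sigma|}\mid\sigma\big]=\exp\big(O(\Lambda N^{-1/3})\big).\tag{3}$$

**Simulating a pairwise model.** Let $\Phi$ be a multilinear quadratic in $r$ variables. Suppose that the absolute values of the coefficients involving any one variable sum to at most $\Lambda$. Take $r$ gadgets and set
$$H=\sum_{u=1}^rg(x^u)+\Phi(s_1,\dots,s_r).$$
Expanding $\Phi$ produces unary terms and pair terms $x_i^ux_j^v$. The pair terms have the signs of the corresponding coefficients of $\Phi$, and total weight $O(\Lambda/N)$ per variable. The model is therefore in $\mathcal M(k,\beta)$ once $N/\Lambda$ is large.

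The $s_u$ are bounded, so $|\Phi(s)-\Phi(\sigma)|\le O(\Lambda)\sum_u|s_u-\sigma_u|$. Under the product of the gadget measures, the gadgets remain independent given $\sigma$. By (3),
$$\log\mathcal Z=r\log(\mathcal Z_g/2)+\log\sum_{\sigma\in\{0,1\}^r}e^{\Phi(\sigma)}+O(r\Lambda N^{-1/3}).\tag{4}$$

*Proof of Theorem 3.* (a) There is $\gamma>0$ such that approximating the maximum cut of an $r$-vertex cubic graph within $\gamma r$ is NP-hard [21]. Take $\Phi=L\sum_{uv}(\sigma_u+\sigma_v-2\sigma_u\sigma_v)$, summed over the edges. The middle term of (4) is within $r\log2$ of $L$ times the maximum cut.

Choose a large constant $L$, and then a large constant $N$. By (4), an estimate of $\log\mathcal Z$ within $r=n/N$ determines the maximum cut within $\gamma r$.

(b) Given a bipartite graph on $r$ vertices, let $\sigma_u$ indicate membership in a set for left vertices, and non-membership for right vertices. Take $\Phi=-L\sum_{uv}\sigma_u(1-\sigma_v)$, summed over the edges with $u$ on the left. Then $\sum_\sigma e^{\Phi(\sigma)}$ is within $2^re^{-L}$ of the number of independent sets.

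Choose $L=O(r+\log(1/\varepsilon))$ and $N=\operatorname{poly}(r/\varepsilon)$ large enough. Then (4) is an approximation-preserving reduction. All non-unary terms of $H$ are monomials with positive coefficients. With $A=\{i:x_i=0\}$ we have $\prod_{i\in S}x_i=1-[A\cap S\neq\emptyset]$, so this is a log-supermodular coverage model. ∎

*Proof of Theorem 4.* Use the gadget $g=\frac\beta4N|p-\frac12|$. Then $-g$ is a concave function of cardinality, with local curvature $\beta/2$ after normalization. The function $\mathbb H[p]+\frac\beta4|p-\frac12|$ has exactly two maximizers, and both are nondegenerate. For odd $N$ the phases are balanced by symmetry. Thus (2)–(4) hold.

Take $\Phi$ as in Theorem 3(b). The negatives of its pair terms are concave functions of the cardinality of a pair, and they add $O(\Lambda/N)$ to the local curvature. For large $N$, the function $-H$ is therefore, up to a constant, decomposable with local curvature at most $\beta$. ∎

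## D Proofs for log-submodular models

Write $D_if=f-\mathbb E[f\mid x_{-i}]$. These operators are orthogonal projections in $L^2(\mu)$, and $1/\mathsf C(\mu)$ is the least nonzero eigenvalue of $\sum_iD_i$. We will prove
$$\sum_{i\ne j}\langle D_if,D_jf\rangle\ge-\frac\beta4\sum_i\|D_if\|^2.\tag{5}$$
Singleton sets $S$ are absorbed into $m$. We write $\eta=\eta_0$ and take it sufficiently small. All constants in $O(\cdot)$ are absolute.

### D.1 Reduction to one set

Fix $A$. For distinct $i,j\notin A$, define
$$a_i=\frac{\mu(A+i)}{\mu(A)},\qquad p_i=\frac{a_i}{1+a_i},\qquad U_i=f(A+i)-f(A),\qquad y_i=p_iU_i,\qquad v_i=p_iU_i^2,$$
$$\Delta=f(A+i+j)-f(A+i)-f(A+j)+f(A),\qquad J=\sum_{S\ni i,j,\ S\cap A=\emptyset}w_S,\qquad t=e^{-J}.$$
The last three quantities depend on the pair $i,j$, and $J\le\eta$. Adding $j$ multiplies $a_i$ by $t$, so it changes $p_i$ to $p_{i|j}=a_it/(1+a_it)$.

Summing over the values of $x_i$ gives $\|D_if\|^2=\sum_{A\not\ni i}\mu(A)v_i$. Summing over the four values of $(x_i,x_j)$ gives $\langle D_if,D_jf\rangle=\sum_{A\not\ni i,j}\mu(A)K_{ij}$, where
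$$K_{ij}=a_ia_j\big(u_iu_j-tu_iu_j'-tu_i'u_j+tu_i'u_j'\big),\qquad u_i=\frac{U_i}{1+a_i},\quad u_i'=\frac{U_i+\Delta}{1+a_it}.$$
Since $u_i'-u_i=(\Delta+(1-t)y_i)/(1+a_it)$, this rearranges to
$$K_{ij}=(1-t)y_iy_j+\frac{a_ia_jt}{(1+a_it)(1+a_jt)}\big(\Delta+(1-t)y_i\big)\big(\Delta+(1-t)y_j\big).\tag{6}$$
In particular, $K_{ij}\ge0$ when $J=0$. When $J>0$, put
$$P_{ij}=\frac{2K_{ij}}J+\frac14\Big[a_jp_{i|j}(U_i+\Delta)^2+a_ip_{j|i}(U_j+\Delta)^2\Big].$$

**Lemma 4.** *If $w_S>0$ and $A\cap S=\emptyset$, then*
$$\Sigma:=\sum_{\{i,j\}\subseteq S}P_{ij}+\frac14\sum_{i\in S}v_i\ge0 .$$

*Proof of Theorem 5, given Lemma 4.* (a) Discard the terms $K_{ij}$ with $J=0$. Distribute each remaining term among the sets that contribute to $J$, in proportion to their weights. Lemma 4 then gives
$$\sum_{i\ne j}\langle D_if,D_jf\rangle\ge-\frac14\sum_Sw_S\sum_{i\in S}\ \sum_{A\cap S=\emptyset}\mu(A)\Big[v_i+\sum_{j\in S-i}a_jp_{i|j}(U_i+\Delta)^2\Big].$$
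For fixed $S$ and $i$, the sum over $A$ consists of those terms of $\|D_if\|^2$ whose base set meets $S$ in at most one element. It is therefore at most $\|D_if\|^2$. Since $\sum_{S\ni i}w_S\le\beta$, this proves (5).

By (5), the operator $L=\sum_iD_i$ satisfies $L^2\succeq(1-\beta/4)L$. Hence $\mathsf C(\mu)\le(1-\beta/4)^{-1}$ for $\beta<4$. Conditioning preserves the coverage form and increases neither $\beta(F)$ nor $\eta(F)$. Lemma 1 now gives an FPRAS for $\beta\le4$.

(b) On a $d$-regular graph, give each edge weight $w=\beta/d$ and take $m(A)=-\beta|A|/2$. Then $m+F$ equals $w/2$ times the cut function. This is the zero-field antiferromagnetic Ising model with coupling $w/4$. Sly and Sun [7] show that it has no FPRAS on $d$-regular graphs when $d\ge3$ and $(d-1)\tanh(w/4)>1$, unless NP = RP. For $\beta>4$ and large $d$, this inequality holds and $\eta(F)=w\le\eta_0$. ∎

### D.2 Proof of Lemma 4

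We use two bounds on $P_{ij}$. The first loses $O(\eta)$ but can be summed over all pairs. The second loses nothing and handles the one nearly tight configuration.

**An approximate bound for every pair.** Let $b_i=\min(a_i,4)$, so that $p_i\le b_i\le5p_i$. Define $\theta$ by $1/\theta=1/4-4\eta$, and assume $\theta\le4.2$. We claim that
$$P_{ij}\ge2y_iy_j+\frac1\theta(b_jv_i+b_iv_j).\tag{7}$$

The fraction in (6) lies between $tp_ip_j$ and $p_ip_j/t$, and hence between $\frac23p_ip_j$ and $\frac32p_ip_j$. We also have $J-J^2/2\le1-t\le J$ and $|y_iy_j|\le p_ip_j(U_i^2+U_j^2)/2$. Finally, $(\Delta+\alpha)(\Delta+\alpha')\ge(\Delta^2-\alpha^2-\alpha'^2)/2$ for all reals $\alpha,\alpha'$. Substituting these bounds in (6) gives
$$\frac{K_{ij}}J\ge y_iy_j+p_ip_j\Big[\frac{\Delta^2}{3\eta}-\eta(U_i^2+U_j^2)\Big].$$
Next, $a_jp_{i|j}\ge(1-\eta)b_jp_i$ and $(U_i+\Delta)^2\ge(1-4\eta)U_i^2-\Delta^2/(4\eta)$. Thus
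$$a_jp_{i|j}(U_i+\Delta)^2\ge(1-5\eta)b_jv_i-\frac{5p_ip_j\Delta^2}{4\eta}.$$
In the resulting lower bound on $P_{ij}$, the coefficient of $p_ip_j\Delta^2/\eta$ is $\frac23-\frac58>0$. The coefficient of $b_jv_i+b_iv_j$ is at least $\frac14(1-5\eta)-2\eta\ge1/\theta$. This proves (7).

**An exact bound for one pair.** We also have
$$P_{ij}+\tfrac14(v_i+v_j)\ge0.\tag{8}$$
To see this, condition on all variables except $x_i$ and $x_j$. Changing either one shifts the log-odds of the other by $J$, and hence shifts its probability by at most $\tanh(J/4)$. The squared correlation is the product of these two shifts, so the absolute correlation $r$ is at most $J/4$.

The eigenvalues of $D_i+D_j$ on this four-point space are $0$, $1-r$, $1+r$ and $2$. Therefore
$$2\langle D_if,D_jf\rangle\ge-\frac J4\big(\|D_if\|^2+\|D_jf\|^2\big)$$
under the conditional measure. Dividing by $J$ and by the conditional probability of $A$ gives (8).

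**Summing the pairs.** Number the elements of $S$ so that $a_1\ge a_2\ge\cdots$. By (7),
$$\Sigma\ge\Big(\sum_iy_i\Big)^2+\sum_id_iy_i^2,\qquad d_i=\frac{1+\sum_{j\ne i}b_j}{\theta p_i}-1 .$$
The smallest $d_i$ is $d_1$, so we may assume $d_1<0$. Then $B:=\sum_{j\ge2}b_j<4$, and so $b_j=a_j$ for $j\ge2$.

Suppose that some $\Gamma>0$ satisfies $\theta a_jd_j\ge\Gamma$ for all $j\ge2$. By Cauchy–Schwarz, $\sum_{j\ge2}d_jy_j^2\ge\frac{\Gamma}{\theta B}(\sum_{j\ge2}y_j)^2$. The resulting form in the two variables $y_1$ and $\sum_{j\ge2}y_j$ is nonnegative provided that
$$(1+d_1)\Big(1+\frac\Gamma{\theta B}\Big)\ge1.\tag{9}$$
Since $d_1<0$, condition (9) itself implies $\Gamma>0$.

If $a_1>4$, we can take $\Gamma=5$. The left side of (9) is then at least
$$\frac{1+B}\theta\Big(1+\frac5{\theta B}\Big)\ge\frac{(1+\sqrt{5/\theta})^2}\theta>1 .$$

Now let $a_1\le4$, and put $\epsilon=\sum_{j\ge3}a_j$. For $j\ge2$, direct expansion gives
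$$\theta a_jd_j=(1+a_1)(1+B)-\theta B+(B-a_j)(\theta+a_j-a_1).$$
We can thus take $\Gamma=(1+a_1)(1+B)-\theta B+\epsilon(4-a_1)$. Condition (9) becomes
$$\frac{(1+a_1)^2}{a_1}\cdot\frac{(1+B)^2}B+\epsilon(4-a_1)\frac{(1+a_1)(1+B)}{a_1B}\ge\theta^2 .$$
Here $\theta^2=16+O(\eta)$, and $(1+z)^2/z=4+(z-1)^2/z$. The condition can therefore fail only if $a_1=1+O(\sqrt\eta)$, $B=1+O(\sqrt\eta)$ and $\epsilon=O(\eta)$.

**The remaining case.** We now also have $a_2=B-\epsilon=1+O(\sqrt\eta)$, and $8\epsilon\le1$. The contribution $\Sigma_{12}=P_{12}+(v_1+v_2)/4$ is nonnegative by (8). We keep only a fraction $8\epsilon$ of it and apply (7) to that fraction:
$$\Sigma_{12}\ge8\epsilon\,\Sigma_{12}\ge8\epsilon\big[(y_1+y_2)^2-O(\sqrt\eta)(v_1+v_2)\big].$$

Put $Y=\sum_{j\ge3}y_j$ and $R=\sum_{j\ge3}v_j$. Both $Y^2$ and $\sum_{j\ge3}y_j^2$ are at most $\epsilon R$. Applying (7) to all other pairs and dropping nonnegative terms,
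$$\Sigma-\Sigma_{12}\ge2(y_1+y_2)Y-\epsilon R+\frac\epsilon\theta(v_1+v_2)+\frac R4 .$$
Since $2|(y_1+y_2)Y|\le8\epsilon(y_1+y_2)^2+R/8$, adding the two bounds gives
$$\Sigma\ge\epsilon\Big(\frac1\theta-O(\sqrt\eta)\Big)(v_1+v_2)+\Big(\frac18-\epsilon\Big)R\ge0$$
for sufficiently small $\eta$. ∎
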